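# An Upper Bound Theorem for the Solution Sets of Affine Variational Inequalities on Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The solution set of an affine variational inequality over a generalized polyhedral convex set in a normed space is known to be a finite union of generalized polyhedral convex sets. We split it into disjoint relatively open cells and determine the largest possible number of cells. The answer depends on the number $m$ of inequality constraints and on a defect $\nu$, which vanishes for symmetric and for monotone operators. It grows from $2^m$ at $\nu=0$ to $3^m$ at $\nu=m$. For each $\nu\le m$, it is attained in every space of dimension at least $2m$. We also show, with no nondegeneracy assumption, that the Betti numbers of the solution set sum to at most $(1+\sqrt2)^m$. In the same spaces, this is optimal up to a factor $O(\sqrt m)$.

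**Keywords:** Infinite-dimensional affine variational inequality, Generalized polyhedral convex set, Solution set decomposition, Cyclic polytope, Betti number

## 1 Introduction

The solution set of a finite-dimensional affine variational inequality (AVI) is a finite union of polyhedral convex sets; see [1] and [2, Chapter 5]. For a monotone linear complementarity problem, one such set suffices [3, Chapter 3]. For a symmetric AVI, the associated quadratic function takes finitely many values on the solution set [4]. Finiteness, convexity and connectedness of the solution sets of the closely related absolute value equations are studied in [5].

Yen and Yang [6] considered AVIs on normed spaces whose constraint sets are generalized polyhedral convex in the sense of [7]. They obtained a multiplier rule and proved that the solution set is a finite union of generalized polyhedral convex sets [6, Theorem 4.2]. Representations of such sets are treated in [8], and local error bounds for AVIs on Hilbert spaces in [9].

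For $m$ inequality constraints, the proof in [6] yields at most $2^m$ closed pieces. These pieces overlap, and their number does not tell how they are glued together. A decomposition into disjoint cells has to distinguish three states of each constraint: inactive, active with a positive multiplier, and active with a zero multiplier. This gives the bound $3^m$. We have not found a smaller bound on the number of cells in the literature, even for symmetric AVIs in finite dimensions.

The purpose of this paper is to give the decomposition theorem a sharp quantitative form. We introduce the *defect* $\nu$ of an AVI, which measures how far its operator is from being symmetric or semidefinite. Our main result, Theorem 4.1, bounds the number of cells by an explicit function of $m$ and $\nu$. For each $\nu\le m$, the bound is attained in every space of dimension at least $2m$, by a solution set that admits no smaller decomposition into relatively open generalized polyhedral convex sets. Both optimization models of [6] lead to AVIs with $\nu=0$. In that case, the solution set has no more cells than the constraint set has faces (Theorem 4.2). Theorem 4.3 gives dimension-free bounds for the Betti numbers of the solution set. None of these upper bounds requires completeness, a closed range, a constraint qualification or nondegeneracy.

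One of our tools is McMullen's upper bound theorem [10], which has also been used to count equilibria of nondegenerate bimatrix games (see [11] and the references therein). We apply it to auxiliary polyhedra of dimension at most $\nu$, although the pieces themselves may have any dimension.

Sect. 2 defines the cells and reduces the problem to finite dimensions. Sect. 3 proves two estimates for finite-dimensional complementarity sets. The main theorems are in Sect. 4, and Sect. 5 lists the questions left open.

## 2 Cells of the Solution Set

Let $X$ be a real normed space, $M:X\to X^*$ a bounded linear operator, and $q\in X^*$. Let $L\subset X$ be a closed affine subspace with direction space $L_0$, and let $L^\perp\subset X^*$ be the annihilator of $L_0$. Put $I=\{1,\dots,m\}$ with $m\ge1$, and

$$K=\{x\in L: a_i(x)\ge0\ \ \forall i\in I\},\qquad a_i(x):=\alpha_i-\langle x_i^*,x\rangle, \tag{1}$$

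where $x_i^*\in X^*$ and $\alpha_i\in\mathbb R$. We study the set $\mathcal S$ of all $x\in K$ such that

$$\langle Mx+q,y-x\rangle\ge0\quad\forall y\in K. \tag{2}$$

Our upper bounds are trivial when $\mathcal S=\emptyset$, so we assume that $\mathcal S\ne\emptyset$.

By [6, Theorem 4.1], a point $x\in K$ belongs to $\mathcal S$ if and only if there is a *multiplier* $\lambda\in\mathbb R^m_+$ with

$$Mx+q+\sum_{i\in I}\lambda_ix_i^*\in L^\perp,\qquad \lambda_ia_i(x)=0\quad\forall i\in I. \tag{3}$$

In that case,

$$\langle Mx+q,y-x\rangle=\sum_{i\in I}\lambda_ia_i(y)\quad\forall y\in K. \tag{4}$$

A *face* of $K$ is a nonempty set obtained by turning some inequalities in (1) into equations. The number of faces is denoted by $f(K)$, so $f(K)\le2^m$. The *pseudo-face* $F^\circ$ of a face $F$ consists of the points of $F$ that lie in no smaller face. For $x\in\mathcal S$, formula (4) shows that

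$$G(x):=\{y\in K:\langle Mx+q,y-x\rangle=0\}$$

is a face containing $x$.

**Definition 2.1.** For faces $F\subset G$ and $H$ of $K$, put

$$\mathcal S(F,G)=\{x\in\mathcal S\cap F^\circ:G(x)=G\},\qquad \mathcal S_H=\{x\in\mathcal S\cap H:H\subset G(x)\}.$$

The nonempty sets $\mathcal S(F,G)$ are the *cells* of $\mathcal S$, and $c(\mathcal S)$ is their number. The sets $\mathcal S_H$ are the *pieces* of $\mathcal S$.

The cells partition $\mathcal S$, and the pieces cover it. We call a set a *relatively open generalized polyhedral convex set* iff it is defined, in a closed affine subspace, by finitely many strict inequalities with continuous affine functions.

**Definition 2.2.** Let $\nu_+$ (resp., $\nu_-$) be the supremum of the dimensions of the subspaces of $L_0$ on which $\langle Mv,v\rangle$ is positive (resp., negative) definite. Let $2\nu_0$ be the rank of the alternating form $\langle Mv,v'\rangle-\langle Mv',v\rangle$ on $L_0$. These numbers may be infinite. The *defect* of (2) is

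$$\nu=\min\{\nu_+,\nu_-,\nu_0\}.$$

Thus $\nu=0$ iff, on $L_0$, either $M$ is symmetric or one of $M$, $-M$ is monotone. Anti-symmetric operators are monotone, so they have defect zero.

For an affine subspace $A\subset\mathbb R^m\times\mathbb R^m$, define the *complementarity set*

$$Z(A)=\{(a,b)\in A: a\ge0,\ b\ge0,\ a_ib_i=0\ \ \forall i\in I\}.$$

**Proposition 2.1.** *The following assertions hold.*

(a) *Every cell is a relatively open generalized polyhedral convex set. Its closure is a union of cells, namely*

$$\operatorname{cl}\mathcal S(F,G)=\{x\in\mathcal S\cap F:G\subset G(x)\}. \tag{5}$$

(b) *There are a closed linear subspace $N\subset X$ and a finite-dimensional affine subspace $X_1\subset L$ such that every cell is invariant under translations from $N$, and $(v,x)\mapsto v+x$ is a homeomorphism of $N\times(\mathcal S\cap X_1)$ onto $\mathcal S$.*

(c) *There are an affine subspace $A\subset\mathbb R^m\times\mathbb R^m$ and an affine map $\pi:A\to X_1$ with the following properties. The set $Z(A)$ consists of the pairs $(a(x),\lambda)$, where $x\in\mathcal S\cap X_1$ and $\lambda$ is a multiplier for $x$, and $\pi(a(x),\lambda)=x$. If $D$ is the direction space of $A$ and $\pi_0$ is the linear part of $\pi$, then*

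$$\sum_{i\in I}b_ia_i'=\langle M\pi_0w,\pi_0w'\rangle\quad\text{for all } w=(a,b),\ w'=(a',b')\in D. \tag{6}$$

*Proof* (a) The closed subspace $X_0=\{v\in L_0:\langle x_i^*,v\rangle=0\ \forall i\in I\}$ has finite codimension in $L_0$. Hence $K$ is the sum of $X_0$ and a finite-dimensional polyhedron, say

$$K=X_0+\operatorname{conv}\{y_1,\dots,y_p\}+\operatorname{cone}\{v_1,\dots,v_\ell\}.$$

Fix $\bar y\in G$. Let $\Theta$ consist of the vectors $y_t-\bar y$ and $v_t$, and let $\Theta_0\subset\Theta$ consist of those parallel to $G$.

If $\xi\in X^*$ attains its minimum over $K$ exactly on $G$, then $\xi$ vanishes on $X_0\cup\Theta_0$ and is positive on $\Theta\setminus\Theta_0$. This applies to the linear part of the sum of those $a_i$ that vanish on $G$. Since $K-\bar y\subset X_0+\operatorname{cone}\Theta$, all functionals with these signs have the same minimizers over $K$. So the sign conditions are also sufficient.

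Consequently, $\mathcal S(F,G)$ is the set of $x\in F^\circ$ for which $\xi=Mx+q$ satisfies these conditions. This is a system of continuous affine equations and finitely many strict inequalities. As the system is solvable, the closure of its solution set is obtained by relaxing the strict inequalities. This gives (5).

(b) Let $\mathcal L$ be the affine space of all $(x,\lambda)\in L\times\mathbb R^m$ satisfying the inclusion in (3), and let $\mathcal L_0$ be its direction space. Put $N=\{v\in X_0:Mv\in L^\perp\}$. On $\mathcal L_0$, the linear part of the map $(x,\lambda)\mapsto(a(x),\lambda)\in\mathbb R^{2m}$ has kernel $N\times\{0\}$. So the projection of $\mathcal L_0$ to $X$ equals $N\oplus V$ with $\dim V<\infty$. This direct sum is topological because $N$ is closed.

Take $\bar x\in\mathcal S$ and $X_1=\bar x+V$. Then $\mathcal S\subset N+X_1$. Adding a vector of $N$ to $x$ changes neither $a(x)$ nor the restriction of $Mx+q$ to $L_0$. Assertion (b) follows.

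(c) The map $(x,\lambda)\mapsto(a(x),\lambda)$ is injective on $\mathcal L\cap(X_1\times\mathbb R^m)$. Let $A$ be its image, and let $\pi$ be the first component of its inverse. The description of $Z(A)$ follows from (3). For $w,w'\in D$, one has $M\pi_0w+\sum_ib_ix_i^*\in L^\perp$, $\pi_0w'\in L_0$, and $a_i'=-\langle x_i^*,\pi_0w'\rangle$. These relations give (6). □

## 3 Complementarity Sets

In this section, $A\subset\mathbb R^m\times\mathbb R^m$ is an arbitrary affine subspace with direction space $D$. For $w=(a,b)$, put $z_i(w)=a_i+b_i$, and write $z_J=(z_i)_{i\in J}$ for $J\subset I$. The *sign vector* of $w\in Z(A)$ is $\operatorname{sign}(a-b)\in\{+,-,0\}^m$.

For $\sigma\in\{+,-\}^m$, let $A_\sigma$ and $D_\sigma$ be the subsets of $A$ and $D$ defined by

$$b_i=0\ \text{ if }\sigma_i=+,\qquad a_i=0\ \text{ if }\sigma_i=-.$$

Then $Z(A)$ is the union of the polyhedra $P_\sigma=\{w\in A_\sigma:z_I(w)\ge0\}$. The vector obtained from $\sigma$ by changing its $i$th sign is denoted by $\sigma^i$.

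For $0\le d<m$, the *cyclic polytope* $C(m,d)$ is the convex hull of $m$ points on the curve $(t,t^2,\dots,t^d)$ with distinct parameters. Put $\varphi_0(m,d)=1$. For $1\le k\le d$, let $\varphi_k(m,d)$ be the number of $(k-1)$-dimensional faces of $C(m,d)$. Put also $\varphi_k(m,m)=\binom mk$, and define

$$\Phi(m,d)=\sum_{k=0}^d2^{m-k}\varphi_k(m,d)\qquad(0\le d\le m). \tag{7}$$

For $d<m$, one has (see [12, Chapter 8])

$$\sum_{k=0}^d\varphi_k(m,d)\,t^{d-k}=\sum_{i=0}^dh_i(1+t)^i,\qquad h_i=h_{d-i}=\binom{m-d+i-1}{i}\ \text{ for } i\le d/2. \tag{8}$$

Hence $\Phi(m,d)=2^{m-d}\sum_{i}3^ih_i$ for $d<m$, while $\Phi(m,m)=3^m$.

The numbers $\varphi_k(m,d)$ are nondecreasing in $m$ and $d$. So, for $1\le k\le d<m$, McMullen's theorem [10] says that a polytope of dimension at most $d$ with at most $m$ vertices has at most $\varphi_k(m,d)$ faces of dimension $k-1$. We need its polar form.

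**Lemma 3.1.** *Let $d\le m$. A polyhedron $Q$ of dimension at most $d$, defined in an affine space by at most $m$ inequalities, has at most $\varphi_k(m,d)$ nonempty faces of codimension $k$ in $Q$.*

*Proof* A face of codimension $k$ is an intersection of $k$ facets, which settles the case $d=m$. Let $d<m$. Placing the origin in the relative interior of $Q$, write $Q=\{y\in\operatorname{span}Q:\langle p_i,y\rangle\le1\ \forall i\}$ with at most $m$ vectors $p_i\in\operatorname{span}Q$. The vectors $p_i$ active on a face of codimension $k\ge1$ are exactly those lying in a certain $(k-1)$-dimensional face of $\operatorname{conv}\{p_i\}$. This correspondence is injective, so McMullen's theorem applies. □

Consider the two bilinear forms

$$\theta^\pm(w,w')=\sum_{i\in I}(b_ia_i'\pm b_i'a_i)\qquad(w,w'\in D).$$

**Proposition 3.1.** *Let $\theta$ be one of $\theta^+,\theta^-$, let $R=\{w\in D:\theta(w,w')=0\ \forall w'\in D\}$, and let $0\le d\le m$. Suppose that $\dim V/(V\cap R)\le d$ for every subspace $V\subset D$ on which $\theta$ vanishes identically. Then the points of $Z(A)$ have at most $\Phi(m,d)$ different sign vectors.*

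*Proof* *Step 1: Auxiliary polyhedra.* For $\sigma\in\{+,-\}^m$, put

$$T(\sigma)=\{i\in I:z_i\not\equiv0\text{ on }D_{\sigma^i}\},\qquad Q_\sigma=z_{T(\sigma)}(A_\sigma)\cap\mathbb R_+^{T(\sigma)}.$$

Given $i\in T(\sigma)$, choose $w^i\in D_{\sigma^i}$ with $z_i(w^i)=1$. For $w\in D_\sigma$, only the $i$th summand of $\theta(w,w^i)$ can be nonzero, and $\theta(w,w^i)=\pm z_i(w)$. So $z_{T(\sigma)}$ vanishes on $D_\sigma\cap R$. Since $\theta$ vanishes identically on $D_\sigma$, the assumption yields $\dim Q_\sigma\le d$.

*Step 2: A family of completions.* Let $\tau$ be the sign vector of some $w\in Z(A)$, and let $J=\{i:\tau_i=0\}$. Call $\sigma\in\{+,-\}^m$ a *completion* of $\tau$ iff it agrees with $\tau$ outside $J$. Then $w\in A_\sigma$ for every completion $\sigma$.

Let $k=k(\tau)$ be the least rank of $z_J$ on $D_\sigma$ over all completions, and let $\bar\sigma$ attain it. Choose $B\subset J$ with $|B|=k$ such that $z_B$ and $z_J$ have the same kernel on $D_{\bar\sigma}$. Denote by $\Sigma(\tau)$ the set of the $2^k$ completions that agree with $\bar\sigma$ outside $B$.

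For $\sigma\in\Sigma(\tau)$, the kernel of $z_B$ on $D_\sigma$ is defined in $D$ by $a_i=b_i=0$ for $i\in B$, together with the equations prescribed by $\bar\sigma$ outside $B$. So this kernel does not depend on $\sigma$, and $z_J$ vanishes on it. By the minimality of $k$,

$$z_B\text{ and }z_J\text{ have the same kernel and rank }k\text{ on }D_\sigma\quad\forall\sigma\in\Sigma(\tau). \tag{9}$$

If $\sigma\in\Sigma(\tau)$ and $i\in B$, then $\sigma^i\in\Sigma(\tau)$, so $z_i\not\equiv0$ on $D_{\sigma^i}$ by (9). Therefore $B\subset T(\sigma)$ for all $\sigma\in\Sigma(\tau)$.

*Step 3: Double counting.* Let $\sigma\in\Sigma(\tau)$ and $T=T(\sigma)$. Denote by $H(\tau,\sigma)$ the face of $Q_\sigma$ containing $z_T(w)$ in its relative interior. The zero coordinates of $z_T(w)$ are indexed by $J\cap T$, and $B\subset J\cap T\subset J$. By (9), the face $H(\tau,\sigma)$ has codimension $k$ in $z_T(A_\sigma)$. So its codimension in $Q_\sigma$ is at most $k$.

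For fixed $\sigma$, the map $\tau\mapsto H(\tau,\sigma)$ is injective. Indeed, suppose that $\tau'$, with data $w',J',B'$, gives the same face. Then $B\subset J\cap T=J'\cap T$, so $z_B(w'-w)=0$. As $w'-w\in D_\sigma$, property (9) gives $z_J(w')=0$, that is, $J\subset J'$. By symmetry, $J=J'$. Both sign vectors agree with $\sigma$ outside $J$, so $\tau=\tau'$.

Using Lemma 3.1, we conclude that the number of sign vectors is

$$\sum_\tau\sum_{\sigma\in\Sigma(\tau)}2^{-k(\tau)}\le\sum_\sigma\ \sum_{H\text{ face of }Q_\sigma}2^{-\operatorname{codim}H}\le2^m\sum_{k=0}^d2^{-k}\varphi_k(m,d)=\Phi(m,d).\qquad\square$$

We turn to Betti numbers. Homology is taken with coefficients in any fixed field. We write $\beta_r$ for the $r$th Betti number of a space or a pair, and $\beta=\sum_r\beta_r$. Finite unions of finite-dimensional polyhedra can be triangulated compatibly, so excision and the nerve theorem [13, Sect. 10] apply to them.

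We will use the skew two-families theorem [14]: if $|B_l|=j$, $|C_l|=s$ and $B_l\cap C_l=\emptyset$ for $l=1,\dots,n$, and if $B_l\cap C_{l'}\ne\emptyset$ whenever $l<l'$, then $n\le\binom{j+s}{j}$.

For an affine subspace $Y\subset\mathbb R^m$, put

$$\mathcal U(Y)=\{J\subset I:\text{there is }y\in Y\text{ with }y_i\ge0\ \ \forall i\notin J\}.$$

**Lemma 3.2.** *There are partitions $I=I_l^-\cup I_l^0\cup I_l^+$, $l=1,\dots,n$, such that:*

(a) *$\mathcal U(Y)$ is the disjoint union of the intervals $\{J:I_l^-\subset J\subset I_l^-\cup I_l^+\}$;*

(b) *for each $l$, the union of the first $l$ intervals is closed under taking supersets;*

(c) *at most $\binom{j+\min\{s,t\}}{j}$ indices $l$ satisfy $(|I_l^-|,|I_l^0|,|I_l^+|)=(t,j,s)$.*

*Proof* We may assume $Y\neq\emptyset$. Call $Y$ *simple* iff the coordinate functions vanishing at any point of $Y$ are linearly independent on the direction space of $Y$. Translation by a positive vector can only enlarge $\mathcal U(Y)$. A sufficiently small translation adds no new sets, because disjoint polyhedra have positive distance. Moreover, the translate is simple unless the vector lies in one of finitely many proper affine subspaces. So we may assume that $Y$ is simple.

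For $v\in Y$, let $I^-(v)$, $I^0(v)$, $I^+(v)$ index its negative, zero and positive coordinates. We argue by induction on $j=\dim Y$, proving in addition that $|I_l^0|\le j$ for all $l$. If $Y=\{v\}$, then $I^0(v)=\emptyset$, and the partition of $v$ alone suffices.

Let $j\ge1$. A *vertex* is a point of $Y$ with $j$ zero coordinates. Choose a linear function $\varepsilon$ which, on the direction space of $Y$, is not a combination of fewer than $j$ coordinates. Choose $\gamma$ smaller than the values of $\varepsilon$ at all vertices. Then $Y'=\{y\in Y:\varepsilon(y)=\gamma\}$ is simple and has dimension $j-1$. Call a vertex $v$ *optimal* iff there are numbers $c_i>0$ with

$$\varepsilon(y)-\varepsilon(v)=\sum_{i\in I^0(v)}c_iy_i\quad\forall y\in Y. \tag{10}$$

We claim that $\mathcal U(Y)\setminus\mathcal U(Y')$ is the disjoint union of the intervals of the optimal vertices. Put $Y_J=\{y\in Y:y_i\ge0\ \forall i\notin J\}$. If $J$ lies in the interval of an optimal vertex $v$, then (10) shows that $v$ is the unique minimizer of $\varepsilon$ on $Y_J$. Hence $J\in\mathcal U(Y)\setminus\mathcal U(Y')$, and the intervals are disjoint.

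Conversely, let $J\in\mathcal U(Y)\setminus\mathcal U(Y')$. If the coordinates outside $J$ had rank less than $j$, then $\varepsilon$ would be nonconstant on the lineality space of $Y_J$, and $Y_J$ would meet $Y'$. So $Y_J$ has a vertex. Since $Y_J$ is convex and misses $Y'$, we have $\varepsilon>\gamma$ on $Y_J$. Thus $\varepsilon$ attains its minimum over $Y_J$ at a vertex $v$, and $I^-(v)\subset J$. Linear programming duality gives (10) with $c_i\ge0$ and with $c_i=0$ for $i\in J$. By the choice of $\varepsilon$, all $j$ coefficients are positive. So $v$ is optimal and $I^0(v)\cap J=\emptyset$. The claim is proved.

List first the intervals for $Y'$, and then those of the optimal vertices in order of nondecreasing $\varepsilon$. Enlarging $J$ enlarges $Y_J$. So the minimizer stays the same, or is replaced by one with a strictly smaller value, or $Y_J$ comes to meet $Y'$. This proves (b).

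Let an optimal vertex $v$ precede an optimal vertex $v'$. Neither point vanishes on all zero coordinates of the other. Applying (10) at $v$ and at $v'$, we get

$$I^0(v)\cap I^+(v')\ne\emptyset,\qquad I^-(v)\cap I^0(v')\ne\emptyset.$$

The two-families theorem bounds the number of optimal vertices of type $(t,j,s)$ by both $\binom{j+s}{j}$ and $\binom{j+t}{j}$. The partitions for $Y'$ have $|I_l^0|<j$, so (c) follows. □

**Proposition 3.2.** *One has $\beta(Z(A))\le(1+\sqrt2)^m$. Moreover, $\beta_r(Z(A))\le3^{m-r-1}$ for $1\le r<m$, and $\beta_r(Z(A))=0$ for $r\ge m$.*

*Proof* For $J\subset I$, put $P_{\sigma,J}=\bigcup_{i\in J}\{w\in P_\sigma:z_i(w)=0\}$. Fix $\eta\in\{+,-\}^m$, and order the vectors $\sigma$ by the size of $J(\sigma)=\{i:\sigma_i\ne\eta_i\}$. Every predecessor of $\sigma$ differs from $\sigma$ at some $i\in J(\sigma)$, and every $\sigma^i$ with $i\in J(\sigma)$ is a predecessor. Hence $P_\sigma$ meets the union of the earlier polyhedra exactly in $P_{\sigma,J(\sigma)}$. Excision and the exact sequences of pairs give $\beta_r(Z(A))\le\sum_\sigma\beta_r(P_\sigma,P_{\sigma,J(\sigma)})$. Averaging over $\eta$ yields

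$$\beta_r(Z(A))\le2^{-m}\sum_\sigma\sum_{J\subset I}\beta_r(P_\sigma,P_{\sigma,J}). \tag{11}$$

Fix $\sigma$ with $P_\sigma\ne\emptyset$. Let $\Delta$ be the simplicial complex of all $W\subset I$ such that $z_W$ vanishes at some point of $P_\sigma$. By the Farkas lemma, the non-faces of $\Delta$ form the family $\mathcal U(Y)$, where

$$Y=\Big\{y\in\mathbb R^m:\sum_{i\in I}y_iz_i(w)=-1\ \ \forall w\in A_\sigma\Big\}.$$

The term $J=\emptyset$ in the inner sum of (11) is the Kronecker symbol $\delta_{r0}$. For $J\ne\emptyset$, the nerve theorem and the convexity of $P_\sigma$ give $\beta_r(P_\sigma,P_{\sigma,J})=\beta_r(2^J,\Delta\cap2^J)$, where $2^J$ is the full simplex on $J$.

Deleting the intervals of Lemma 3.2 one after another produces a chain of subcomplexes from $2^J$ down to $\Delta\cap2^J$. At the $l$th step, the relative chain complex is zero unless $I_l^-\subset J$. If $I_l^-\subset J$, it is a shifted augmented chain complex of the simplex on $I_l^+\cap J$. So it is acyclic if $I_l^+\cap J\ne\emptyset$, and otherwise it has a single generator, of dimension $|I_l^-|-1$. The latter case occurs for $2^{|I_l^0|}$ sets $J$. From (11) and Lemma 3.2(c), we obtain

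$$\beta_r(Z(A))\le\delta_{r0}+\sum_{j+s=m-r-1}2^j\binom{j+\min\{s,r+1\}}{j}. \tag{12}$$

Replacing the minimum by $s$ and using the binomial formula gives the assertions on $\beta_r$.

Put $\mu=1+\sqrt2$ and $p_n=\sum_k2^{n-2k}\binom{n-k}{k}$. Since $p_0=1$, $p_1=2$ and $p_n=2p_{n-1}+p_{n-2}$, we have $p_n\le\mu^n$. Sum (12) over $r$ and group the terms according to $e=|r+1-s|$. This gives

$$\beta(Z(A))\le1+p_m+2\sum_{e=1}^mp_{m-e}\le1+\mu^{m+1}.$$

The Cartesian power $Z(A)^n$ is a complementarity set with $nm$ pairs of coordinates. By the Künneth formula, $\beta(Z(A))^n\le1+\mu^{nm+1}$ for every $n$. Taking $n$th roots and letting $n\to\infty$ completes the proof. □

**Remark 3.1.** The inner sums in (11) are those in Hochster's formula for moment-angle spaces [15]. The complex $\Delta$ and these sums were studied for nonsimple polytopes in [16]. For simple polytopes, they are controlled by the sharp estimates of Migliore and Nagel [17]. Lemma 3.2 is needed because $P_\sigma$ may be unbounded, nonsimple and redundantly described. Its count of optimal vertices in one dimension is in the spirit of Clarkson [18], and the use of the two-families theorem follows Alon and Kalai [19].

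## 4 Upper Bounds for Infinite-Dimensional AVIs

We return to problem (2), with $K$ given by (1). The lower bounds in terms of $m$ all come from one construction.

**Example 4.1.** Suppose that $\dim X\ge2m$. Identify a $2m$-dimensional subspace of $X$ with $\mathbb R^m\times\mathbb R^m$, and let $x\mapsto(y(x),z(x))$ be a continuous linear projection onto it. Let $E\subset\mathbb R^m$ be an affine subspace of dimension $d$. Put

$$L=\mathbb R^m\times E,\quad K=\{(y,z)\in L:y\ge0\},\quad\langle Mx,x'\rangle=\langle z(x)-y(x),y(x')\rangle,\quad q=0.$$

Problem (2) requires that $\langle z-y,y'-y\rangle\ge0$ for all $y'\ge0$. Its solution set is therefore

$$\mathcal S^E=\{(y,z):z\in E\cap\mathbb R^m_+,\ \ y_i\in\{0,z_i\}\ \ \forall i\in I\}.$$

On $L_0$, the quadratic form of $M$ is $\frac14|z|^2-|y-\frac12z|^2$, so $\nu_+=d$ and $\nu_-=m$. The alternating form $\langle z,y'\rangle-\langle z',y\rangle$ has rank $2d$. Hence the defect is $d$. The set $\mathcal S^E$ is a piecewise linear model of the real moment-angle space of $E\cap\mathbb R^m_+$; cf. [15].

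**Theorem 4.1.** *If problem* (2) *has defect $\nu$, then its solution set is the disjoint union of*

$$c(\mathcal S)\le\Phi(m,\min\{\nu,m\})$$

*relatively open generalized polyhedral convex sets, and the closure of each of these sets is a union of some of them.*

*Conversely, let $0\le d\le m$ and $\dim X\ge2m$. Then there is a problem on $X$ with $m$ inequality constraints and defect $d$ whose solution set is not a union of fewer than $\Phi(m,d)$ relatively open generalized polyhedral convex sets.*

*Proof* Take $X_1$ and $A$ from Proposition 2.1. Every cell meets $X_1$. The sign vector of $(a(x),\lambda)\in Z(A)$ determines the active constraints at $x$ and the support of $\lambda$. By (4), it determines the cell of $x$. So $c(\mathcal S)$ is at most the number of sign vectors of $Z(A)$.

We check the assumption of Proposition 3.1 with $d=\min\{\nu,m\}$. Let $\theta$ vanish identically on $V\subset D$. Then $\dim V\le m$, because both forms $\theta^\pm$ are nondegenerate on $\mathbb R^{2m}$. Moreover, $V/(V\cap R)$ is a totally isotropic subspace for the nondegenerate form induced on $D/R$. For $\theta^+$, its dimension is at most each of the two indices of inertia. For $\theta^-$, it is at most half the rank. By (6), $\theta^\pm$ is the pullback of the form $\langle Mv,v'\rangle\pm\langle Mv',v\rangle$ on $L_0$, and pullbacks increase neither indices nor rank. So the assumption holds for at least one of $\theta^+,\theta^-$. Together with Proposition 2.1(a), this proves the first assertion.

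For the converse, use Example 4.1 with the following $E$:

- for $d=m$, take $E=\mathbb R^m$;
- for $d=0$, take $E=\{(1,\dots,1)\}$;
- for $d=1<m$, take $E=\{(t,1-t,1,\dots,1):t\in\mathbb R\}$;
- for $2\le d<m$, take the affine space of slack vectors of the $m$ facet inequalities of a polytope polar to $C(m,d)$.

In each case, $E\cap\mathbb R^m_+$ has $\varphi_k(m,d)$ faces of codimension $k$, and exactly $k$ coordinates vanish on the relative interior of such a face. Hence the pairs $(y,z-y)$ with $(y,z)\in\mathcal S^E$ have exactly $\sum_k2^{m-k}\varphi_k(m,d)=\Phi(m,d)$ sign vectors.

The affine functions $y_i$ and $z_i-y_i$ are nonnegative on $\mathcal S^E$. On a relatively open convex subset of $\mathcal S^E$, each of them vanishes either everywhere or nowhere. So such a subset carries only one sign vector, and at least $\Phi(m,d)$ subsets are needed. □

**Remark 4.1.** Taking the closures of the cells recovers [6, Theorem 4.2]. For $m\ge3$, the first values of the bound are

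$$\Phi(m,0)=2^m,\qquad\Phi(m,1)=2^{m+1},\qquad\Phi(m,2)=(3m+4)2^{m-2}.$$

For fixed $d$, formula (8) shows that $\Phi(m,d)$ has order $m^{\lfloor d/2\rfloor}2^m$. In particular, for a monotone or symmetric operator perturbed by an operator of fixed finite rank, the number of cells is at most $2^m$ times a polynomial in $m$.

For defect zero, the exact bound can be found for each individual constraint set.

**Theorem 4.2.** *If $\nu=0$, then the closure of every cell is a piece $\mathcal S_H$. Consequently, $c(\mathcal S)\le f(K)$. Equality holds for $M=0$ and $q=0$.*

*Proof* Fix $\bar x\in\mathcal S(F,G)$, and let $\mathcal H$ be the family of faces $H$ with $F\subset H\subset G$. Then $\bar x\in\mathcal S_H$ for all $H\in\mathcal H$. We first show that, if $H,H'\in\mathcal H$ and $H$ is a facet of $H'$, then one of $\mathcal S_H$, $\mathcal S_{H'}$ contains the other.

Take $x\in\mathcal S_H$ and $x'\in\mathcal S_{H'}$, and put $v=x-\bar x$, $v'=x'-\bar x$. The functionals $Mx+q$, $Mx'+q$ and $M\bar x+q$ are constant on $H$. Hence $\langle Mv,v\rangle=\langle Mv',v\rangle=0$. It follows that $\langle Mv,v'\rangle=0$. This is immediate if $\nu_0=0$. If $\nu_+=0$ or $\nu_-=0$, the quadratic form is semidefinite, so $\langle Mv,v\rangle=0$ forces $\langle Mv,v'\rangle+\langle Mv',v\rangle=0$.

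Since also $\langle M\bar x+q,v'\rangle=0$, we get $\langle Mx+q,x'-\bar x\rangle=0$. As $\bar x\in G(x)$, this means that $x'\in G(x)$. If some $x'\in\mathcal S_{H'}$ lies outside $H$, then the face $G(x)$ contains $H'$ for every $x\in\mathcal S_H$, and so $\mathcal S_H\subset\mathcal S_{H'}$. Otherwise $\mathcal S_{H'}\subset H$, and so $\mathcal S_{H'}\subset\mathcal S_H$.

Now choose $H\in\mathcal H$ such that $\mathcal S_H$ is minimal under inclusion. Then $\mathcal S_H\subset\mathcal S_{H'}$ whenever $H'\in\mathcal H$ is a facet of $H$ or has $H$ as a facet. Let $x\in\mathcal S_H$. The point $x$ lies in $H$ and in every facet of $H$ containing $F$, so $x\in F$. The face $G(x)$ contains $H$ and every face of $G$ having $H$ as a facet. These faces affinely span $\operatorname{aff}G$, so $G\subset G(x)$. By (5), $\mathcal S_H\subset\operatorname{cl}\mathcal S(F,G)$, and the reverse inclusion is clear from the same formula.

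Distinct cells have distinct closures, so $c(\mathcal S)\le f(K)$. For $M=0$ and $q=0$, the cells are the pseudo-faces of $K$. □

**Remark 4.2.** By [6, Propositions 4.1 and 4.2], the AVIs arising from generalized quadratic programs are symmetric, and those arising from generalized linear fractional vector optimization problems, one for each weight vector, are anti-symmetric. Theorem 4.2 applies to each of these AVIs. In particular, the stationary point set of a possibly nonconvex quadratic program has no more cells than the feasible set has faces.

**Theorem 4.3.** *For every problem* (2), *the following assertions hold:*

(a) $\beta(\mathcal S)\le\min\{c(\mathcal S),(1+\sqrt2)^m\}$;

(b) *$\beta_r(\mathcal S)\le3^{m-r-1}$ for $1\le r<m$, and $\beta_r(\mathcal S)=0$ for $r\ge m$.*

*If $\dim X\ge2m$, then there are problems on $X$ with $m$ inequality constraints having the following properties:*

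(c) *for any given $k\ge0$ with $4k<m$, the defect is $2k$ and $\beta(\mathcal S)\ge\frac13\,2^{m-2k}\binom{m-k-1}{k}$;*

(d) *for any given $r\ge1$ with $m/2-1\le r<m$, one has $\beta_r(\mathcal S)=3^{m-r-1}$.*

*Proof* By Proposition 2.1, $\mathcal S$ has the homology of $\mathcal S_1=\mathcal S\cap X_1$. This set is partitioned into $c(\mathcal S)$ relatively open polyhedra, whose relative boundaries are unions of members of smaller dimension. Attach their closures in order of increasing dimension. A polyhedron is homeomorphic to the product of a linear space with a closed ball or a closed half-space. So its total Betti number relative to its boundary is at most one. Thus $\beta(\mathcal S)\le c(\mathcal S)$.

The rest of (a) and (b) follows from Proposition 3.2 once we know that $\pi:Z(A)\to\mathcal S_1$ is surjective in homology. Any homology class of $\mathcal S_1$ is carried by $\mathcal S'=\mathcal S_1\cap\Omega$ for some polytope $\Omega\subset X_1$. Lifting the vertices of the polytopes $\pi(P_\sigma)\cap\Omega$ to $P_\sigma$, we find $\rho>0$ such that

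$$Z'=\{(a,b)\in Z(A):\pi(a,b)\in\Omega,\ \ b_i\le\rho\ \ \forall i\in I\}$$

is mapped onto $\mathcal S'$. Both sets are compact polyhedral sets, and the fibers are convex, being truncated sets of multipliers. By the Vietoris–Begle theorem [20, Sect. 6.9], a continuous surjection of compact polyhedral sets with contractible fibers induces isomorphisms in homology. So the class lifts to $Z'\subset Z(A)$.

(c) Use the problem from the proof of Theorem 4.1 with $d=2k$. For $k=0$, the set $\mathcal S^E$ consists of $2^m$ points. For $k\ge1$, it is a compact cell complex with $2^{m-l}\varphi_l(m,d)$ cells of dimension $d-l$. By (8) with $t=-2$, its Euler characteristic is $\chi=2^{m-2k}\sum_i(-1)^ih_i$. We have $h_0\le\dots\le h_k$, $h_i=h_{2k-i}$, and $h_{k-1}/h_k=k/(m-k-1)\le1/3$. Therefore

$$\beta(\mathcal S^E)\ge|\chi|\ge2^{m-2k}(h_k-2h_{k-1})\ge\tfrac13\,2^{m-2k}\binom{m-k-1}{k}.$$

(d) Put $n=m-r-1$, so that $n\le r+1$. In Example 4.1, take

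$$E=\{z\in\mathbb R^m:z_1+\dots+z_{r+1}=1,\ \ z_{r+1+i}=z_i\ \text{ for } i=1,\dots,n\}.$$

Then $\mathcal S^E$ is the join of $r+1$ finite sets lying in disjoint blocks of coordinates. Exactly $n$ of them have four points, and the others have two. Hence $\beta_r(\mathcal S^E)=3^n$. □

**Corollary 4.1.** *Consider the problems with $m$ inequality constraints on a space of dimension at least $2m$.*

(a) *For fixed $d$, the largest value of $\beta(\mathcal S)$ among problems of defect at most $d$ has order $m^{\lfloor d/2\rfloor}2^m$ as $m\to\infty$. For $d=0$, it equals $2^m$.*

(b) *With no restriction on the defect, the largest value lies between $\kappa(1+\sqrt2)^m/\sqrt m$ and $(1+\sqrt2)^m$, where $\kappa>0$ is an absolute constant.*

*Proof* For (a), combine Theorems 4.1 and 4.3 with $k=\lfloor d/2\rfloor$, recalling that the example for $k=0$ has $2^m$ points.

For (b), put $\mu=1+\sqrt2$, $p=\mu^{-2}$ and $k=\lfloor(2-\sqrt2)m/4\rfloor$. Then $1-p=2/\mu$, $4k<m$ and $k=p(m-k)+O(1)$. By Stirling's formula,

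$$2^{m-2k}\binom{m-k}{k}=\mu^m\binom{m-k}{k}p^k(1-p)^{m-2k}$$

has order $\mu^m/\sqrt m$. Since $\binom{m-k-1}{k}\ge\frac23\binom{m-k}{k}$, the assertion follows from Theorem 4.3. □

## 5 Conclusions

We have refined the decomposition theorem of Yen and Yang to a decomposition into disjoint cells. In spaces of dimension at least $2m$, the largest number of cells has been determined for every $m$ and every defect $\nu\le m$. For defect zero, it has been determined for every constraint set. We have also bounded the Betti numbers of arbitrary, possibly degenerate, solution sets independently of the dimension.

Two questions remain open. The estimates in Corollary 4.1(b) differ by a factor of order $\sqrt m$. Also, our extremal examples of positive defect use constraint sets that contain lines. All the upper bounds hold for standard linear complementarity problems, but for positive defect we do not claim that they are attained within that class.
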